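# Learning to Branch with Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch-and-bound solvers pick branching variables with a weighted combination of scoring rules, and the weights can be learned from sample instances. Balcan, Dick, Sandholm, and Vitercik bounded the pseudo-dimension of this problem by $O(n^2)$ for two path-wise rules and $n$ binary variables. Later worst-case bounds also grow with the depth or size of the tree. We show that the standard rules admit a bound that depends on neither. For programs with $m$ constraints and integer coefficients of magnitude at most $U$, mixtures of $d$ rules such as the linear, product, and most fractional rules have pseudo-dimension $O(d\min\{n,\,m\log(mU)\})$. The second term holds even for general integer variables. For the linear rule, we prove a matching lower bound against every learning algorithm, for all $m\ge2$ and $U\ge1$. This determines the sample complexity up to a constant factor. We also give logarithmic bounds for several other settings, including constraint satisfaction.

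## 1 Introduction

The size of a branch-and-bound (B&B) tree depends heavily on how the branching variables are chosen. Balcan et al. [4] proposed learning a mixture of scoring rules from instances of the intended application. Their main theorem states that mixtures of two path-wise rules have pseudo-dimension $O(n^2)$ on mixed integer linear programs (MILPs) with $n$ binary variables. If trees are capped at $\kappa$ nodes, then $O((\kappa/\epsilon)^2(n^2+\log(1/\delta)))$ samples suffice to find an $\epsilon$-optimal mixture with probability $1-\delta$.

In this work, we determine how many samples are needed for their central example, the linear scoring rule. On MILPs with $m\ge2$ constraints and integer coefficients bounded by $U$, the answer is

$$\Theta\!\left(\frac{\kappa^2}{\epsilon^2}\Big(\min\{n,\ m\log(mU)\}+\log\frac1\delta\Big)\right).$$

Corollary 3.5 gives the precise parameter ranges. For knapsack problems with a fixed number of constraints and polynomially bounded coefficients, $n^2$ becomes $\log n$. For set partitioning with $m$ rows and costs polynomial in $m$, it becomes $m\log m$, however many columns there are.

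The upper bound counts the values a score can take, rather than the nodes or paths the search can visit. One branching step moves the optimum of the linear programming (LP) relaxation by an amount that does not depend on $n$. This limits the number of scores, even in a tree of unbounded depth. When $m$ and the constraint coefficients are bounded, the same approach gives an $O(\log n)$ bound for arbitrary *real* objectives. This covers the instances on which Balcan et al. showed that every finite parameter grid fails.

The lower bound is the larger part of the paper. We construct binary programs with only two constraints on which unmodified B&B performs a binary search on its own parameter. The tree is small or exponentially large according to a prescribed bit of that parameter. Two constraints are the fewest possible, since a single constraint leaves at most one branching candidate. We then use finite affine planes to trade coefficient size for constraints at the optimal rate, down to coefficients in $\{0,\pm1\}$.

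### 1.1 Related work

The closest works are Balcan et al. [4] and its extension to branch-and-cut by Balcan, Prasad, Sandholm, and Vitercik [7]. The latter gives a bound quadratic in the tree depth, which is again $O(n^2)$ for binary branching. For arbitrary rules, the known bounds are linear in the tree size cap [4, 6]. The sharpest, due to Cheng and Basu [11], is $O(d\kappa\log n)$ for variable selection. Data-dependent guarantees [4, 8] can be much smaller, but they are computed from the sample.

We know of no published sample complexity lower bound for the linear rule that grows with the instance. Lower bounds are known for tuning clustering algorithms [5] and for learning cuts [17]. Sharma [19] proves computational hardness for several tuning problems, including cut selection, and studies the role of numerical precision. His reductions also read a scalar parameter as a bit string and use guards to confine it to an interval.

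Several of our tools are borrowed. Counting the parameters at which two scores cross goes back to Gupta and Roughgarden [14]. Lemma 3.3 adapts the proximity argument of Cook, Gerards, Schrijver, and Tardos [12]; see also [13]. Pairing a large and a small infeasible equation of Jeroslow's type [16] is the idea behind the impossibility theorem in [4]. Bit extraction is a standard route to capacity lower bounds [9]. Håstad [15] and Alon and Vu [2] showed that $m$ rows with entries in $\{0,\pm1\}$ can generate numbers of size $m^{\Omega(m)}$. We need to generate many prescribed numbers at once, so we give a separate construction.

## 2 Tree search

### 2.1 Mixed integer linear programs

A MILP maximizes $\mathbf c\cdot\mathbf x$ subject to $m$ linear equations or inequalities with matrix $A$ and right-hand side $\mathbf b$, with some variables required to be integers. Variables may have bounds, which do not count as constraints. We assume the LP relaxation has an optimum. The MILP has *integral constraints* if $A$, $\mathbf b$, and all finite bounds are integral. Logarithms are base 2.

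Let $\Delta\ge1$ bound the absolute values of the subdeterminants of $A$. Adding slack variables, fixed to zero for equations, gives a system $\bar A\mathbf x=\mathbf b$ with $\bar A=[A\ I]$. The same $\Delta$ works for $\bar A$. We write $\bar n$ for its number of columns.

At each node $Q$, B&B computes a basic optimal LP solution $\breve{\mathbf x}_Q$, determined by $Q$, with value $\breve c_Q$. The *candidates* are the integer variables whose values are fractional. Branching on a candidate $x_i$ creates the children $Q_i^-$ and $Q_i^+$, which add $x_i\le\lfloor\breve x_Q[i]\rfloor$ and $x_i\ge\lceil\breve x_Q[i]\rceil$, respectively. A node is fathomed if its LP is infeasible, has no candidates, or cannot improve on the best known solution. Node selection and tie-breaking are deterministic and do not refer to the parameters being tuned.

### 2.2 Variable selection

The *gains* of a candidate are $g_i^\pm=\breve c_Q-\breve c_{Q_i^\pm}$. An infeasible child is assigned a gain $B$ that depends only on the instance and exceeds every finite gain. For a pure binary program, any $B>\|\mathbf c\|_1$ will do, as in [4]. Let $f_i$ be the fractional part of $\breve x_Q[i]$. B&B branches on a candidate of highest score.

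**Definition 2.1 (Gain-based scoring rule).** A scoring rule is *gain-based* if the score of $x_i$ is a fixed function of $(g_i^-,g_i^+,f_i)$.

Examples are the most fractional rule $\min\{f_i,1-f_i\}$, the product rule [1], and the *linear rule* [18]

$$\mu\min\{g_i^-,g_i^+\}+(1-\mu)\max\{g_i^-,g_i^+\},\qquad\mu\in[0,1].$$

The linear rule is itself a mixture of two gain-based rules.

## 3 Tight guarantees for learning to branch

### 3.1 Problem statement

Given $d$ scoring rules, B&B uses $\sum_j\mu_j\,\mathtt{score}_j$ for a weight vector $\boldsymbol\mu$. A cost function is *tree-constant* if it depends only on the instance and the tree built. An algorithm *$(\epsilon,\delta)$-learns* if, for every distribution over instances, with probability $1-\delta$ it returns weights whose expected cost is within $\epsilon$ of the best.

Let $\mathcal C$ be the class of maps from instances to costs, indexed by $\boldsymbol\mu$. Its pseudo-dimension $\mathrm{Pdim}(\mathcal C)$ is the largest $s$ for which some $s$ instances and thresholds admit all $2^s$ above/below patterns. For costs in $[0,\kappa]$, empirical risk minimization $(\epsilon,\delta)$-learns from

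$$O\big((\kappa/\epsilon)^2(\mathrm{Pdim}(\mathcal C)+\log(1/\delta))\big)\tag{1}$$

samples, by the standard uniform convergence bound used in [4].

Let $\mathcal M(n,m,U)$ be the set of MILPs with at most $n$ binary variables, any number of continuous variables, at most $m$ constraints, and integer data of magnitude at most $U$. For $m\ge2$ and $U\ge1$, define

$$K=\min\{n,\ m\log(mU)\}.$$

### 3.2 Impossibility results

**Theorem 3.1.** *There are absolute constants $c_0,K_0>0$ for which the following holds. Suppose $K\ge K_0$ and $K\le\kappa\le2^{K/3}$. Consider the linear rule on $\mathcal M(n,m,U)$, with cost equal to the tree size capped at $\kappa$. For every node selection policy and tie-breaking rule:*

1. *$\mathrm{Pdim}(\mathcal C)\ge\lfloor c_0K\rfloor$.*
2. *For $\epsilon<\kappa/256$ and $\delta<1/64$, every $(\epsilon,\delta)$-learning algorithm needs $\Omega\big((\kappa/\epsilon)^2(K+\log(1/\delta))\big)$ samples.*
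3. *For every $\Gamma\subset[0,1]$ with $|\Gamma|<2^{\lfloor c_0K\rfloor}$, there is a distribution on which each $\mu\in\Gamma$ has expected uncapped tree size at least $2^{K/3}/K$, while some other $\mu$ always gives fewer than $K$ nodes.*

*For $m=2$, the instances are pure binary programs.*

*Proof sketch.* Each instance consists of two equations on disjoint variables. The second can be refuted in 11 nodes and offers a candidate with a fixed score. The search therefore continues in the first equation only while that equation's candidate has the higher score.

We perturb the first equation so that its residual records a dyadic interval. Each group of five variables guesses a half of the interval and tests whether $\mu/(1-\mu)$ lies in it. Wrong guesses lose to the second equation and are refuted at once. If the $i$th bit has a prescribed value, the search enters a region where the first equation keeps winning, and the tree becomes exponentially large. Tuning $\mu$ is then as hard as agnostically learning $\Omega(K)$ independent bits. Appendix A contains the full proof. ∎

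### 3.3 Sample complexity guarantees

Our upper bounds rest on the following lemma, which allows arbitrary scoring rules and any tree size.

**Lemma 3.2.** *Suppose that on each instance the vector $(\mathtt{score}_1,\dots,\mathtt{score}_d)$ takes at most $N$ values, over all partial trees, nodes, and candidates. Then $\mathrm{Pdim}(\mathcal C)\le d(4\log N+5)$ for every tree-constant cost.*

*Proof.* Let $V$ be the set of score vectors of an instance. The signs of $\boldsymbol\mu\cdot(\mathbf v-\mathbf v')$ for $\mathbf v,\mathbf v'\in V$ determine the set of highest-scoring candidates at every step. By induction on the steps, they determine the tree.

Suppose $s\ge4d$ instances are shattered. They contribute at most $H=sN^2$ linear forms. These have at most $\sum_{j\le d}2^j\binom Hj\le(2eH/d)^d$ sign vectors, by the usual bound on the number of faces of a hyperplane arrangement. Hence $2^{s/d}\le2e(s/d)N^2$. Since $x\le2^{x/2}$ for $x\ge4$, we get $s/d\le2\log(2eN^2)\le4\log N+5$. ∎

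#### 3.3.1 Gain-based scoring rules

Assume integral constraints. In a basic solution, the nonbasic coordinates are integers, and the basic ones equal $M^{-1}\mathbf z$ for a basis matrix $M$ and an integer vector $\mathbf z$. This has two consequences, whatever the integer bounds on the variables are.

- **(F1)** The coordinates have a common denominator $|\det M|\le\Delta$.
- **(F2)** The vector of fractional parts has at most $m$ nonzero entries and takes at most $\bar n^m\Delta$ values. Indeed, there are at most $\bar n^m$ bases, and $M^{-1}\mathbb Z^m/\mathbb Z^m$ has $|\det M|$ elements.

**Lemma 3.3.** *Assume integral constraints. Let $\mathbf x=\breve{\mathbf x}_Q$, let $x_i$ be a candidate, and let $Q'\in\{Q_i^-,Q_i^+\}$ have a feasible LP.*

1. *The LP of $Q'$ has an optimal solution $\mathbf x'$ with $\|\mathbf x'-\mathbf x\|_1\le(m+1)\Delta$.*
2. *It has an optimal solution $\mathbf x''$ for which $\mathbf x''-\mathbf x$ lies in a set of $\bar n^{O(m\Delta)}$ vectors that depends only on $A$.*

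*Proof.* We treat $Q'=Q_i^+$; the other case is symmetric. Let $\mathbf y$ be optimal for $Q'$. By conformal decomposition, $\mathbf y-\mathbf x=\sum_t\mathbf v^t$, where each $\mathbf v^t$ is a support-minimal vector of $\ker\bar A$ whose nonzero entries agree in sign with $\mathbf y-\mathbf x$. Each $\mathbf v^t$ has at most $m+1$ nonzero entries. By Cramer's rule, their ratios are at most $\Delta$ in absolute value.

For any $\alpha_t\in[0,1]$, the point $\mathbf x+\sum_t\alpha_t\mathbf v^t$ lies coordinatewise between $\mathbf x$ and $\mathbf y$, so it is feasible for $Q$. Optimality of $\mathbf x$ gives $\mathbf c\cdot\mathbf v^t\le0$ for all $t$. Define

$$\alpha=\frac{\lceil x_i\rceil-x_i}{y_i-x_i}\in(0,1],\qquad\mathbf x'=\mathbf x+\alpha\sum_{t:\,v_i^t\ne0}\mathbf v^t.$$

Then $x_i'=\lceil x_i\rceil$ and $\mathbf c\cdot\mathbf x'\ge\mathbf c\cdot\mathbf y$, so $\mathbf x'$ is optimal for $Q'$. Each vector in the sum satisfies $\|\mathbf v^t\|_1\le(m+1)\Delta v_i^t$, and $\alpha\sum_tv_i^t<1$. This proves part 1.

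For part 2, let $J$ index the nonbasic coordinates of $\mathbf x$, and note that $i\notin J$. Restrict coordinate $j$ to the smallest interval with integer endpoints that contains $x_j'$ and, if $j\in J$, also $x_j$. The resulting box lies within the bounds of $Q'$. Let $P$ be its intersection with $\{\mathbf z:\bar A\mathbf z=\mathbf b\}$. The $\mathbf c$-optimal face of $P$ contains $\mathbf x'$ and consists of optimal solutions of $Q'$.

For $j\in J$, the integer $x_j$ is an endpoint of its interval, so $\sum_{j\in J}|z_j-x_j|$ is affine on $P$. Let $\mathbf x''$ be a vertex of the optimal face that minimizes it. Then

$$\|\mathbf x''-\mathbf x\|_1\le\|\mathbf x'-\mathbf x\|_1+m.$$

Fact (F2) applies to both $\mathbf x$ and $\mathbf x''$. Thus $\lfloor\mathbf x''\rfloor-\lfloor\mathbf x\rfloor$ is an integer vector of $\ell_1$-norm at most $(m+1)\Delta+3m\le5m\Delta$. This leaves at most $(2\bar n+1)^{5m\Delta}(\bar n^m\Delta)^2$ possibilities for $\mathbf x''-\mathbf x$. ∎

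**Theorem 3.4.** *For $d$ gain-based rules and any tree-constant cost, $\mathrm{Pdim}(\mathcal C)$ is:*

1. *$O(d\log(2m\Delta C))$ for integral constraints and integral objectives with $\|\mathbf c\|_\infty\le C$, where $C\ge1$;*
2. *$O(dm\Delta\log\bar n)$ for integral constraints and arbitrary real objectives;*
3. *$O(d\log(2DC))$ if all variables lie in $[0,1]$, all node LP solutions are multiples of $1/D$, and the objectives are integral with $\|\mathbf c\|_1\le C$, where $C\ge1$;*
4. *$O(dn)$ for arbitrary real data, if the integer variables are $n$ binary variables.*

*Parts 1 and 2 allow general integer variables. In particular, $\mathrm{Pdim}(\mathcal C)=O(dK)$ on $\mathcal M(n,m,U)$.*

*Proof.* By Lemma 3.2, it suffices to count the triples $(g_i^-,g_i^+,f_i)$ on one instance. The value $B$ adds one possible gain.

In parts 1 and 2, (F1) leaves at most $\Delta^2$ values for $f_i$. In part 1, a finite gain has denominator at most $\Delta^2$ by (F1), and it lies in $[0,(m+1)\Delta C]$ by Lemma 3.3. It therefore takes at most $\Delta^2((m+1)\Delta^3C+1)$ values. In part 2, a finite gain equals $\mathbf c\cdot(\mathbf x-\mathbf x'')$, which takes $\bar n^{O(m\Delta)}$ values.

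In part 3, finite gains are multiples of $1/D$ in $[0,C]$, and $f_i$ takes fewer than $D$ values. In part 4, the triple is determined by $i$ and one of $3^n$ partial assignments.

Finally, Hadamard's inequality allows $\Delta=(\sqrt m\,U)^m$ on $\mathcal M(n,m,U)$. Parts 1 and 4 then give $O(dK)$. ∎

Part 3 covers weighted vertex cover and independent set. Their standard relaxations have half-integral vertices, and every node LP is a face of the root LP. With polynomially bounded integer weights, the bound is $O(d\log n)$ on all graphs.

Combining (1) with Theorems 3.1 and 3.4 gives our main result.

**Corollary 3.5.** *Let $K\ge K_0$, $K\le\kappa\le2^{K/3}$, $\epsilon<\kappa/256$, and $\delta<1/64$. For the linear rule on $\mathcal M(n,m,U)$ with tree size capped at $\kappa$, the pseudo-dimension is $\Theta(K)$, and the optimal sample complexity of $(\epsilon,\delta)$-learning is*

$$\Theta\big((\kappa/\epsilon)^2(K+\log(1/\delta))\big).$$

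#### 3.3.2 Other scoring rules

Lemma 3.2 also handles rules that are not gain-based. When rules of different kinds are mixed, their counts multiply and the bounds add.

**Path-wise rules.** These depend only on the candidate and the path from the root. With $n$ binary variables there are at most $2(2n)^n$ paths. This elementary count gives $O(dn\log n)$, so Lemma 3.2 recovers the main theorem of [4] in its full generality.

**Entropic lookahead.** This rule, also considered in [4], is a function of $f_i$ and the fractional parts of the two child solutions. For integral constraints and any real objective, (F1) and (F2) give $O(d(m\log\bar n+\log\Delta))$.

**Pseudo-costs.** The two pseudo-costs of $x_i$ are the averages of $g_i^-/f_i$ and $g_i^+/(1-f_i)$ over the feasible children of earlier branchings on $x_i$, with a fixed default if there are none. Consider rules that are functions of these averages and $f_i$. Assume the setting of Theorem 3.4(1), and stop the search at $\kappa$ nodes.

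Let $L=\mathrm{lcm}(1,\dots,\lfloor\Delta\rfloor)=2^{O(\Delta)}$. Each observation is a multiple of $L^{-2}$ in $[0,(m+1)\Delta^2C]$. An average is determined by the sum and the number of its observations, so the pseudo-dimension is $O(d(\Delta+\log(mC\kappa)))$. For bounded $\Delta$, this is logarithmic in $\kappa$, whereas the bounds in [4, 11] are linear.

#### 3.3.3 Learning algorithm

Suppose the same $B$ is used throughout $\mathcal M(n,m,U)$. The set of gains counted in Theorem 3.4(1) then does not depend on the instance. For the linear rule, collect $0$, $1$, and all $\mu$ at which two distinct possible score functions cross. Add the midpoint of each gap between consecutive points.

This grid has $(mU)^{O(m)}$ points. For every $\mu$, one of them builds the same tree as $\mu$ on all instances, so searching the grid minimizes empirical cost exactly. By Theorem 3.1(3), the exponent is optimal up to a constant factor when $n\ge m\log(mU)$. The impossibility theorem of [4] does not apply here because its objectives have unbounded precision.

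## 4 Constraint satisfaction problems

Lemma 3.2 applies unchanged to tree search for constraint satisfaction. Suppose there are $n$ variables, $m$ constraints, and domains of size at most $D$. The rules deg/dom, ddeg/dom, and smallest domain are functions of a variable's degree, dynamic degree, and domain size. This triple takes at most $(m+1)^2D$ values, so mixtures of these rules have pseudo-dimension $O(\log(2mD))$. The interval count in [4] gives $O(n^2\log D)$ for two rules.

The weighted degree rule [10] starts each constraint at weight 1 and increments one weight at each failure. It is not path-wise, but weighted degrees are integers of size at most $m+\kappa$. Adding it to the mixture gives $O(\log(2mD\kappa))$.

## 5 Conclusions and open questions

We showed that the number of samples needed to tune the linear branching rule is governed by $\min\{n,m\log(mU)\}$, and we extended the upper bound to all gain-based rules. Our bounds that are sublinear in $n$ use the arithmetic of the instance and the form of the rules. We do not claim them for arbitrary path-wise rules. We have also not shown that the factor $d$, or the bound for real objectives, is optimal.

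## A Proofs from Section 3.2

### A.1 Programs with two equations

Take two ordered lists of *items*, a positive list $\mathcal P$ and a negative list $\mathcal N$. Item $u$ has a binary variable $x_u$, a weight $w_u>0$, and a rate $\rho_u>0$. Rates increase strictly along each list. The *increment* $\gamma_u$ is the rate of the next item minus $\rho_u$. For $0<G_1<G_2$ and binary $z_1,z_2,z_3$, consider

$$\begin{aligned}\text{maximize}\quad&-\sum_u\rho_uw_ux_u+2G_1z_2+2(G_1+G_2)z_3\\ \text{subject to}\quad&\sum_{u\in\mathcal P}w_ux_u-\sum_{u\in\mathcal N}w_ux_u=r_0,\qquad2(z_1+z_2+z_3)=3.\end{aligned}$$

The second equation has no binary solution. Hence B&B branches at every node with a feasible LP, under any node selection policy.

At a node, let $r$ be the right-hand side of the first equation after substituting the fixed variables. The *load* is $L=|r|$. The *active list* is $\mathcal P$ if $r>0$ and $\mathcal N$ otherwise. The *active item* $u$ is the first free item of the active list, and $\bar u$ is the first free item of the other list. Call the node *regular* if:

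- no $z_j$ is fixed;
- in each list, the fixed items form a prefix and at least two items are free; and
- both $L$ and $w_u-L$ lie strictly between $0$ and the smallest weight.

**Lemma A.1.** *At a regular node, the candidates are $x_u$ and $z_2$. The gains of $z_2$ are $G_1$ and $G_2$, and those of $x_u$ are*

$$g^-=\gamma_uL,\qquad g^+=(\rho_u+\rho_{\bar u})(w_u-L).$$

*Setting $x_u=0$ preserves the active list and the load. Setting $x_u=1$ switches the active list and changes the load to $w_u-L$. If B&B branches on $z_2$, the subtree rooted at this node has exactly 11 nodes.*

*Proof.* The LP separates over the two equations. Rates are positive and increasing, so the unique optimum of the first part puts the whole load on $u$. It has $x_u=L/w_u$ and pays $\rho_uL$. If $x_u=0$, the next item carries the load. If $x_u=1$, then $\bar u$ cancels the overshoot and the payment is $\rho_uw_u+\rho_{\bar u}(w_u-L)$. This gives the gains of $x_u$.

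The unique optimum of the second part is $(0,\frac12,1)$. Fixing $z_2=0$ or $z_2=1$ moves it to $(\frac12,0,1)$ or $(0,1,\frac12)$, with gain $G_1$ or $G_2$. In each child, the fractional $z$-variable has gains $G_1+G_2$ and $B$. In the feasible child of that branching, the last $z$-variable has both gains equal to $B$.

These variables score strictly higher than $z_2$ did, and the score of $x_u$ is unchanged. So once B&B chooses $z_2$, it chooses them too. The subtree has $1+2+4+4=11$ nodes. ∎

Call a regular node *live* if B&B branches on its active item, and *dead* otherwise. If all nodes of the tree with no fixed $z_j$ are regular and $\nu$ of them are live, the tree size is

$$\nu+11(\nu+1)=12\nu+11.\tag{2}$$

Fix integers $1\le k\le\ell\le2^k$.

**Lemma A.2.** *There is a program $Q_0$ of this form, with $2\ell+5$ variables and integer coefficients of size $O(\ell)$, whose tree has 11 nodes for $\mu<1/2$ and at least $2^\ell$ nodes for $\mu>1/2$. At $\mu=1/2$, one of these two outcomes occurs.*

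*Proof.* Give each list $\ell+1$ items of weight 2, and set $r_0=1$ and $(G_1,G_2)=(4,8)$. The first positive item has rate 2 and increment 5. The first negative item has rate 5. All other increments are 10.

The load is always 1, so every node reached by fewer than $\ell$ item branchings is regular. At the root, the active item has gains 5 and 7, so its score exceeds that of $z_2$ by $2\mu-1$. At every later regular node, both of its gains are at least 10, so the node is live. ∎

### A.2 Reading the bits of the parameter

For $\mu\le1/2$, let $\lambda=\mu/(1-\mu)\in[0,1]$. After division by $1-\mu$, a score is the larger gain plus $\lambda$ times the smaller. For $\beta\in\{0,1\}^k$, define the *cell*

$$J_\beta=\Big[\sum_j\beta_j2^{-j},\ \sum_j\beta_j2^{-j}+2^{-k}\Big].$$

**Lemma A.3.** *For $i\in[k]$, $y\in\{0,1\}$, and $\sigma\in\{\pm1\}$, there is a program $Q_{i,y,\sigma}$ of the above form, with at most $5k+2\ell+5$ variables, such that the following hold for every $\beta$.*

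1. *If $\beta_i\ne y$, its tree has at least $2^\ell$ nodes for all $\lambda\in J_\beta$.*
2. *If $\beta_i=y$, let $s^\sigma$ be its tree size at the center of $J_\beta$. Then $s^\sigma<96k$ and $(s^{+1}+s^{-1})/2=90i-7$. Throughout $J_\beta$, the tree has at least $\min\{s^\sigma,2^\ell\}$ nodes.*
3. *Each coefficient is a sum of $O(1)$ terms $t2^j$, where $t$ and $j\ge0$ are integers, $|t|=O(\ell^2)$, and $|t2^j|\le2^{O(k)}$.*

*Proof.* **Construction.** Set

$$E=2^{k+2},\quad\Lambda=16E,\quad Z=32\ell\Lambda,\quad\eta_j=E2^{-j},\quad\xi_j=2\eta_j+1-\sigma E.$$

Let $W$ be the least power of two that is at least $4Z^2$. Let $T_1=0$ if $\sigma=1$ and $T_1=-E$ otherwise. The search will locate $\theta=\sigma E\lambda$ in $[T_1,T_1+E]$.

Let $\tau=1-y$ if $\sigma=1$ and $\tau=y$ otherwise. Put $(t_j,t_j')=(0,\eta_j)$ for $j<i$, and $t_i=t_i'=\tau\eta_i$. For $j=1,\dots,i$, *stage* $j$ appends these five items in the order shown.

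| Item | List | Increment | Offset $\tilde h$ |
|---|---|---|---|
| guess | $\mathcal P$ | $\Lambda$ | $2\Lambda+\xi_j-t_j$ |
| guess′ | $\mathcal P$ | $\Lambda$ | $2\Lambda+\xi_j-t_j'$ |
| low | $\mathcal P$ | $\Lambda+\sigma E$ | $-3\Lambda+1$ |
| back | $\mathcal N$ | $\Lambda$ | $\Lambda$ |
| high | $\mathcal N$ | $\Lambda-\sigma E$ | $-7\Lambda+\xi_{j+1}+1$ |

Stage $i+1$, the *tail*, appends $\ell+1$ items to each list, all with increment $\Lambda$ and offset $2\Lambda+\xi_{i+1}$. An item of stage $j$ has weight $2W+h$, where $h=\tilde h-10(j-1)\Lambda$. The first rate in each list is $W/2$. Finally,

$$r_0=W+\Lambda+T_1+\xi_1,\qquad G_1=\Lambda W,\qquad G_2=W^2.$$

The numbers $E,\Lambda,W,\eta_j$ are powers of two of size $2^{O(k)}$. Each rate and weight is a sum of $O(1)$ such powers with integer multipliers of size $O(\ell)$. This proves part 3.

**Comparing scores.** Write the load as $W+a$, and let $S$ be the sum of the increments of the fixed items. Then $\rho_u+\rho_{\bar u}=W+S$. At all nodes considered below,

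$$|h_u|\le18k\Lambda,\qquad|a|\le9k\Lambda,\qquad S\le9\ell\Lambda,\qquad\gamma_u\le2\Lambda.$$

These quantities and $|h_u-a|$ are at most $Z$, so the load conditions for regularity hold. Lemma A.1 gives

$$g^+=(W+S)(W+h_u-a)>\gamma_u(W+a)=g^-.$$

Define the *margin* $M=S+h_u-a+\lambda(\gamma_u-\Lambda)$. The difference between the two candidates' scores is

$$(g^++\lambda g^-)-(G_2+\lambda G_1)=WM+S(h_u-a)+\lambda\gamma_ua.$$

The last two terms total at most $2Z^2<W$ in absolute value. Therefore a node is live if $M\ge1$ and dead if $M\le-1$.

**One stage.** Within stage $j$, use the shifted quantities

$$\tilde S=S-5(j-1)\Lambda,\qquad\tilde a=a+5(j-1)\Lambda,\qquad\tilde h=h+10(j-1)\Lambda.$$

Items of stage $j$ then have their listed offsets, and items of stage $j+1$ have theirs lowered by $10\Lambda$. The margin is $\tilde S+\tilde h_u-\tilde a+\lambda(\gamma_u-\Lambda)$. Its last term is $\theta$ for low, $-\theta$ for high, and zero otherwise. Setting $x_u=1$ replaces $\tilde a$ by $\tilde h_u-\tilde a$.

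An *entry to stage $j$ with state $T$* is a node at which exactly the items of earlier stages are fixed, $\mathcal P$ is active, and $\tilde a=\Lambda+T+\xi_j$. The root is an entry to stage 1 with state $T_1$.

The next table follows the search from an entry to stage $j\le i$. A node is named by the values given to successive active items. The symbol $\pi$ denotes either the route $110$, with $T'=T+t_j$, or the route $011$, with $T'=T+t_j'$. All states lie in $[T_1,T_1+E]$. The sign $\approx$ means equality within $10E$, which follows from $|T|,|T'|,|\theta|\le E$, $|\xi_j|\le3E$, and $t_j,t_j'\le E/2$.

| Node | Active item | $\tilde S$ | $\tilde a$ | Margin |
|---|---|---|---|---|
| entry | guess | $0$ | $\Lambda+T+\xi_j$ | $\approx\Lambda$ |
| 0 | guess′ | $\Lambda$ | $\Lambda+T+\xi_j$ | $\approx2\Lambda$ |
| 00 | low | $2\Lambda$ | $\Lambda+T+\xi_j$ | $\approx-2\Lambda$ |
| 01 | back | $2\Lambda$ | $\Lambda-T-t_j'$ | $\approx2\Lambda$ |
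| 010 | high | $3\Lambda$ | $\Lambda-T-t_j'$ | $\approx-5\Lambda$ |
| 1 | back | $\Lambda$ | $\Lambda-T-t_j$ | $\approx\Lambda$ |
| 10 | high | $2\Lambda$ | $\Lambda-T-t_j$ | $\approx-6\Lambda$ |
| 11 | guess′ | $2\Lambda$ | $T+t_j$ | $\approx4\Lambda$ |
| 111 | high | $3\Lambda$ | $2\Lambda+\xi_j-t_j'-T-t_j$ | $\approx-6\Lambda$ |
| $\pi$ | low | $3\Lambda$ | $T'$ | $\theta-T'+1$ |
| $\pi0$ | next stage, $\mathcal P$ | $4\Lambda+\sigma E$ | $T'$ | $\approx-4\Lambda$ |
| $\pi1$ | high | $4\Lambda+\sigma E$ | $-3\Lambda+1-T'$ | $T'+\eta_j-\theta+1$ |
| $\pi10$ (if $j<i$) | next stage, $\mathcal N$ | $5\Lambda$ | $-3\Lambda+1-T'$ | $\approx-\Lambda$ |

At $\pi11$, we have $\tilde a=-4\Lambda+T'+\xi_{j+1}$. After the shift by $5\Lambda$, this is an entry to stage $j+1$ with state $T'$. The omitted node $\pi10$ for $j=i$ is created only together with an entry to the tail.

Since $\Lambda=16E$, every row marked $\approx$ is live or dead regardless of $\lambda$, and five of these rows are live. Only the two *tests* $\pi$ and $\pi1$ depend on $\lambda$. Both are live whenever $\theta\in[T',T'+\eta_j]$.

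**The tail.** Below an entry to the tail, $\tilde S\ge0$, and both $\tilde a$ and $\tilde h_u-\tilde a$ belong to $\{\Lambda+T+\xi_{i+1},\ \Lambda-T\}$. For the first $\ell$ levels, all nodes are regular and have margin at least $\Lambda-4E\ge1$. Reaching the tail therefore creates at least $2^\ell$ nodes.

**Tree sizes.** Let $\lambda\in J_\beta$. Put $\beta_j^\sigma=\beta_j$ if $\sigma=1$ and $\beta_j^\sigma=1-\beta_j$ otherwise. Then

$$0\le\theta-T_1-\sum_{j\le k}\beta_j^\sigma\eta_j\le\eta_k=4.$$

In each stage $j<i$, the route that adds $\beta_j^\sigma\eta_j$ to the state passes both tests. If $\beta_i\ne y$, then $\tau=\beta_i^\sigma$, so the search also passes stage $i$ and reaches the tail. This proves part 1.

Now suppose $\beta_i=y$, and take $\lambda$ at the center of $J_\beta$. All states and all $\eta_j$ with $j\le k$ are multiples of 4, while $\theta\equiv2\pmod4$. Each test therefore has margin at least 3 or at most $-1$.

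In stage $j<i$, the correct route has two live tests. The other route dies at low if $\beta_j^\sigma=0$. It passes low and dies at high if $\beta_j^\sigma=1$. In stage $i$, both routes are wrong and behave in this way. The number of live nodes is thus

$$\nu^\sigma=\sum_{j<i}(7+\beta_j^\sigma)+5+2\beta_i^\sigma.$$

We have $\nu^\sigma\le8i-1$ and $\nu^{+1}+\nu^{-1}=15i-3$. Equation (2) gives the claims about $s^\sigma$.

Moving $\lambda$ from the center within $J_\beta$ changes $\theta$ by at most 2, so all these live nodes keep a margin of at least 1. Either the tail is reached, or (2) applies with $\nu\ge\nu^\sigma$. This proves part 2. ∎

### A.3 Trading coefficient size for constraints

Set $k=\lfloor c_0K\rfloor$ and $\ell=\lceil K/3\rceil$, with $c_0\le1/200$. For $K_0$ large enough, $1\le k\le\ell\le2^k$ and $5k+2\ell+5\le n$.

**Lemma A.4.** *For $c_0$ small enough and $K_0$ large enough, each program in Lemmas A.2 and A.3 has a reformulation in $\mathcal M(n,m,U)$ that satisfies the same tree size statements. For $m=2$, no reformulation is needed.*

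*Proof.* Choose an absolute constant $c_1$ such that all coefficients, and all terms in Lemma A.3(3), are smaller than $2^{c_1k}$ in absolute value. Let $m_0$ be a large absolute constant, chosen before $c_0$.

If $m<m_0$, then $K\ge K_0$ forces $U\ge m_0$. For small $c_0$, we have $2^{c_1k}\le(mU)^{c_1c_0m}\le U$, so the program already lies in $\mathcal M(n,m,U)$.

Suppose $m\ge m_0$. We add only continuous variables that are determined by the original variables and do not restrict them. Candidates, feasibility, and finite gains are therefore unchanged. Since $B$ exceeds every finite gain, the preceding proofs still apply.

Introduce a variable fixed to 1 by its bounds, and a free variable equal to the objective, which we now maximize. The program then consists of three homogeneous equations. Given a base $R\ge2$, let $P=\lceil c_1k/\log R\rceil$. For each equation $\sum_ja_jx_j=0$, write $a_j=\sum_{p<P}a_{jp}R^p$ and replace the equation by

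$$\sum_ja_{jp}x_j+Rv_{p+1}-v_p=0\qquad(p=0,\dots,P-1).\tag{3}$$

Here $v_0=v_P=0$ and the other $v_p$ are free. Multiplying row $p$ by $R^p$ and summing recovers the original equation. Conversely, every solution of that equation extends uniquely to (3). There are now $3P$ rows.

**Case $U\ge m$.** Take $R=U$ and the ordinary signed digits. All entries are at most $U$ in absolute value, and $3P\le3+6c_1c_0m\le m$.

**Case $U<m$.** Let $R$ be the largest power of two not exceeding $m^{1/4}$. Since $K\le2m\log m$, we have $P=O(1+c_0m)$ and $\ell=O(m^2)$. A term $t2^j$ with $|t|=O(\ell^2)$ has $O(1)$ nonzero digits in base $R$. Expand each term separately. Every column of the resulting system $F\mathbf x=0$ is then a sum of $O(1)$ vectors $\pm t\mathbf e_p$ with $0\le t\le R$, where $\mathbf e_p$ is a unit vector.

Let $q$ be the least power of two with $q\ge R$ and $q^2\ge3P$. After padding with zero rows, index the rows of $F$ by the points of the affine plane $\mathbb F_q^2$. Let $H$ be its point–line incidence matrix, which has $q^2+q$ columns.

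For $t\le R$, choose a set $\mathcal L$ of $t$ lines through the point $p$. Let $X$ be their union with $p$ removed. The lines meet only at $p$, so

$$t\mathbf e_p=H\mathbf 1_{\mathcal L}-\mathbf 1_X.$$

Applying this identity to every column gives $F=HF_1+F_2$, where $F_1$ and $F_2$ have integer entries bounded by an absolute constant $c_2$. Replace $F\mathbf x=0$ by

$$\mathbf y=F_1\mathbf x,\qquad H\mathbf y+F_2\mathbf x=0,$$

with $\mathbf y$ free. Finally, write each row as a sum of $c_2$ rows with entries in $\{0,\pm1\}$. Introduce a free variable equal to each summand, and require these variables to sum to zero.

All entries now lie in $\{0,\pm1\}$. The number of rows is $O(q^2)=O(\sqrt m+c_0m)$, with an absolute implied constant. This is at most $m$ when $m_0$ is large and $c_0$ is small. ∎

### A.4 Proof of Theorem 3.1

We use the instances from Lemma A.4. Note that $200k\le\kappa\le2^\ell$.

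**Part 1.** At the center of $J_\beta$, the cost of $Q_{i,0,+1}$ is $\kappa$ if $\beta_i=1$ and is below $\kappa/2$ otherwise. These $k$ instances are shattered.

**Part 2.** We use the agnostic learning lower bound [3, Theorem 5.2]. Suppose examples $(i,y)$ come from an unknown distribution on $[k]\times\{0,1\}$, and let $\mathrm{err}(\beta)=\Pr[\beta_i\ne y]$. For $\alpha,\delta<1/64$, finding $\beta\in\{0,1\}^k$ with error within $\alpha$ of the minimum, with probability $1-\delta$, requires $\Omega((k+\log(1/\delta))/\alpha^2)$ examples. The bound is proved by averaging over distributions, so it also holds for randomized learners.

Convert each example $(i,y)$ into an instance as follows. With probability $1/2$, output $Q_0$. Otherwise, output $Q_{i,y,\sigma}$ for a uniformly random $\sigma$. Put $s_i=90i-7\le\kappa/2$ and

$$\Phi(\beta)=\frac{11}2+\frac12\,\mathbb E\big[s_i+(\kappa-s_i)\mathbf 1\{\beta_i\ne y\}\big].$$

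By Lemmas A.2 and A.3, the expected cost is at least $\Phi(\beta)$ for all $\lambda\in J_\beta$, with equality at the center. For $\mu>1/2$, it is at least $\kappa/2$.

Let $\beta^*$ choose a most likely label for each $i$. Its conditional error at each $i$ is at most $1/2$, so

$$\Phi(\beta^*)\le\frac{11}2+\frac{3\kappa}8<\frac\kappa2-\epsilon.$$

An $\epsilon$-optimal $\mu$ therefore satisfies $\mu\le1/2$. Any cell $J_\beta$ containing its $\lambda$ has $\Phi(\beta)-\Phi(\beta^*)\le\epsilon$. Each index $i$ contributes a nonnegative amount to the excess error of $\beta$, so

$$\Phi(\beta)-\Phi(\beta^*)\ge\frac\kappa4\big(\mathrm{err}(\beta)-\mathrm{err}(\beta^*)\big).$$

Thus an $(\epsilon,\delta)$-learner for $\mu$ gives an agnostic learner with $\alpha=4\epsilon/\kappa<1/64$ and the same sample size. Part 2 follows.

**Part 3.** Since $|\Gamma|<2^k$, there is a $\beta$ such that no $\mu\in\Gamma$ has its $\lambda$ in $J_\beta$ and in no other cell. Take the uniform distribution over $Q_0$ and the $k$ instances $Q_{i,\beta_i,+1}$. At the center of $J_\beta$, every tree has fewer than $96k<K$ nodes.

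Each $\mu\in\Gamma$ either exceeds $1/2$ or has its $\lambda$ in some $J_{\beta'}$ with $\beta'\ne\beta$. In both cases, one of the $k+1$ trees has at least $2^\ell$ nodes. The expected size is at least $2^\ell/(k+1)\ge2^{K/3}/K$. ∎
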